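# What exactly does a noisy sample buy? Sharp Minimax Risk for High-Dimensional Mixtures with Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daras, Cherapanamjeri and Daskalakis model a dataset of mixed quality as draws from a $k$-atomic distribution in $\mathbb R^d$, each corrupted by Gaussian noise of a known level $\sigma_i$. They find the minimax Wasserstein rate and use it to motivate a price for noisy samples. A rate cannot determine this price, because discarding a constant fraction of the data changes only the leading constant. We compute the leading constant in high dimension, for arbitrary noise levels $\sigma_i\ge1$ and with no separation between the atoms. For atoms in a ball of radius $\rho$, the squared minimax risk is asymptotic to
$$(k-1)a+\Big(\frac1b+\frac1{\rho^2-(k-1)a}\Big)^{-1},\qquad a^2=\frac d{\sum_i\sigma_i^{-4}},\quad b=\frac d{\sum_i\sigma_i^{-2}}.$$
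This holds whenever the dimension term of the rate dominates and $a$ stays below a constant depending on $k$. A polynomial-time estimator attains it. The resulting price of a noisy sample is $\sigma^{-4}$ when $d=o(n)$. It is strictly higher when $d$ is proportional to $n$, where an effective sample size that is absent from the rate enters the risk.

## 1 Introduction

A dataset curator who can buy clean or noisy samples needs an exchange rate between them. Daras, Cherapanamjeri and Daskalakis [1] measure this exchange rate for diffusion models, and study it theoretically for Gaussian mixtures with $k$ components. Writing $N_j=\sum_i\sigma_i^{-2j}$, they show that the optimal Wasserstein error has order
$$(d/N_2)^{1/4}+N_{2k-1}^{-1/(4k-2)}.\tag{1}$$
They treat $N_2$ and $N_{2k-1}$ as effective sample sizes and base their pricing on the latter.

Consider, however, a dataset that is $10\%$ clean. Deleting every noisy sample changes (1) by less than a factor of two. So does replacing every noisy sample with a clean one. Bounds with unspecified constants are therefore compatible with every price between $0$ and $1$. This leads to our question: *what is the exact price of a noisy sample in this model?*

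We answer it in high dimension, including dimension proportional to the sample size. The image datasets of [1] motivate this regime: $d/n$ is about $0.05$ for CIFAR-10 and $0.01$ for $64\times64$ ImageNet.

| Dimension | Squared minimax risk | Price of a sample at level $\sigma$ |
|---|---|---|
| $n^{\frac{2k-3}{2k-1}}\ll d\ll n$ | $(k-1)\sqrt{d/N_2}$ | $\sigma^{-4}$ |
| $d=\gamma n$, with $d/N_2<\gamma_k$ | $(k-1)\sqrt{d/N_2}+d/N_1$ | $\dfrac{(k-1)\sigma^{-4}+2\sqrt\gamma\,\sigma^{-2}}{k-1+2\sqrt\gamma}$ |
| $d=\gamma n$, with $\gamma\ge1$ | $kd/N_1$ | $\sigma^{-2}$ |

*Table 1. Two noise levels, $1$ and $\sigma$. The last two rows show the limit of large radius. The middle price is for noisy samples added to a mostly clean dataset. The constants $\gamma_k$ are positive, and $\gamma_2=1$.*

**Our contributions** are the following.

- We give an estimator whose worst-case error is bounded by a closed-form expression, for every $k$ and arbitrary noise levels $\sigma_i\ge 1$.
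- We prove a lower bound with the same leading constant. The hardest mixture is a regular simplex placed exactly at the spectral detection threshold.
- We derive exact prices. In proportional dimension they agree with neither effective sample size in (1).

## 2 Background and Related Work

### 2.1 Estimating a mixing distribution

For equal noise levels, the one-dimensional rate is due to Heinrich and Kahn [2], and Wu and Yang [3] attain it by the method of moments. Doss, Wu, Yang and Zhou [4] add the term $(d/n)^{1/4}$, with an upper constant of order $\sqrt k$. For unequal levels, [1] places the constant of that term between $c$ and $Ck$. Recent work treats unknown covariance [5], again up to constant factors. We know of no earlier determination of this leading constant, even for equal noise levels.

We use two facts about distributions $P,P'$ with at most $k$ atoms.

- **(F1)** [3] If both are supported on $[-1,1]$ and their first $2k-1$ moments differ by at most $\delta$, then $W_1(P,P')\le Ck\delta^{1/(2k-1)}$.
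- **(F2)** [4, Lemma 3.1] In $\mathbb R^D$, the distance $W_1(P,P')$ is at most $k^2\sqrt D$ times the largest $W_1$ distance between their one-dimensional projections.

### 2.2 Spiked models

A principal component can be recovered spectrally only above a threshold [6, 7]. Hong, Yang, Fessler and Balzano [8] analyze weighted PCA with finitely many noise levels. They show that the best weights for a spike of strength $\lambda$ are proportional to $1/(\sigma_i^2(\sigma_i^2+\lambda))$. We use their weights with $\lambda$ set to the threshold. Our resolvent calculation is of the same type as theirs, but must hold uniformly over mixtures and noise levels.

Information-theoretic thresholds for randomly drawn mixtures were predicted by Lesieur et al. [9] and studied rigorously in [10, 11]. Behne and Reeves [12] treat rank-one models with groupwise noise. Our two-component lower bound uses the second-moment argument of Banks et al. [10]. For more components we use the cavity method, as applied to spiked models by El Alaoui and Jordan [13]. We also use the standard device of adding weak side information to shrink a posterior covariance [14].

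## 3 Method

**Problem Setting.** Fix $k\ge2$ and $\rho\ge1$. Let $\mathcal P$ be the set of distributions with at most $k$ atoms, all in the centered ball of radius $\rho$ in $\mathbb R^d$. We observe independent samples
$$X_i\sim P*\mathcal N(0,\sigma_i^2I),\qquad i=1,\dots,n,$$
where $P\in\mathcal P$ is unknown and the levels $\sigma_i\ge1$ are known. As in the theory of [1], a *clean* sample has $\sigma_i=1$. Put
$$a=\sqrt{d/N_2},\qquad b=d/N_1,\qquad H=\frac1d\sum_i\frac{a}{\sigma_i^2+a}\Big(\frac{X_iX_i^\top}{\sigma_i^2}-I\Big),\qquad \bar X=\frac1{N_1}\sum_i\frac{X_i}{\sigma_i^2}.$$

**Algorithm 1** (tolerance $\varepsilon>0$).

1. Split the data into three parts that carry fractions $1-2\varepsilon$, $\varepsilon$, $\varepsilon$ of each of $N_1,N_2,N_{2k-1}$, up to $o(1)$.
2. Compute $a$, $H$ and $\bar X$ for the first part. Let $V$ be the span of $\bar X$ and the top $\lceil\varepsilon^2d\rceil$ eigenvectors of $H$.
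3. Project the second part onto $V$ and form its matrix $H$, with $\dim V$ in place of $d$. Let $V'$ be the span of its top $k$ eigenvectors.
4. Project the third part onto $V'$. Estimate all moments of degree at most $2k-1$, and return a $k$-atomic distribution that fits them best (Lemma A.2).

Every summand of $N_j$ is at most $1$. So when $N_{2k-1}\to\infty$, a random assignment satisfies Step 1 with probability tending to one, by Chebyshev's inequality. We fix one such split.

**Method Discussion.** Steps 3 and 4 are the two-stage procedure of [1, 4], whose analysis loses a constant factor. Step 2 makes that loss harmless, because it shrinks the dimension by $\varepsilon^2$ while the later steps still have an $\varepsilon$ fraction of the data. Keeping many eigenvectors also means that we need only weak convergence of spectral measures, and no separation between the spikes.

## 4 Theoretical Results

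### 4.1 Setting

**Definition 4.1.** The minimax risk is
$$\mathcal R=\inf_{\widehat P}\sup_{P\in\mathcal P}\mathbb E\,W_1(P,\widehat P),$$
where the estimator may output any probability distribution. We also define
$$M=\big(\rho^2-(k-1)a\big)_+,\qquad \Psi=\Psi(a,b)=\min\{(k-1)a,\rho^2\}+\frac{Mb}{M+b}.$$

Limits are along arbitrary sequences of dimensions, sample sizes and noise levels, with $k$ and $\rho$ fixed. The letter $K$ denotes constants that do not vary along the sequence and do not depend on $P$ or $\varepsilon$. The letters $c,C$ denote absolute constants.

We call a sequence *high-dimensional* if the first term of (1) dominates:
$$N_{2k-1}^{-1/(4k-2)}=o\big((d/N_2)^{1/4}\big).\tag{2}$$
Together with $d\le N_2$, this forces $d\to\infty$ and $N_{2k-1}\to\infty$. Note also that $b\le a^2$.

### 4.2 Main theoretical results and discussion

**Theorem 4.2 (Upper bound).** Assume (2) and $\limsup d/N_2<1$. For all sufficiently small $\varepsilon$, Algorithm 1 satisfies
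$$\sup_{P\in\mathcal P}\mathbb E\,W_1(P,\widehat P)\le\big(1+K\varepsilon^{1/4}+o(1)\big)\sqrt\Psi .$$
Its running time is polynomial in $n$ and $d$.

**Discussion.** The atoms differ from their mean in at most $k-1$ directions. A direction of variance $\lambda\le a$ contributes at most $\lambda$ to the squared error. A direction of variance $\lambda>a$ is partly recovered, and the unrecovered part is again at most $a$. This explains the term $(k-1)a$.

The second term of $\Psi$ is the cost of estimating the mean, which has the squared radius $M$ left to it. It is Pinsker's risk for a Gaussian mean in a ball [15]. For this task a noisy sample is discounted only by $\sigma^{-2}$.

The next theorem shows that no estimator does better.

**Theorem 4.3 (Lower bound).** Let $\gamma_2=1$ and $\gamma_k=ck^{-6}$ for $k\ge3$, where $c>0$ is a small absolute constant. If $d\to\infty$ and $\limsup d/N_2<\gamma_k$, then $\mathcal R^2\ge(1-o(1))\Psi$. If (2) also holds, then
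$$\boxed{\ \mathcal R^2=(1+o(1))\left[(k-1)\sqrt{\frac d{N_2}}+\Big(\frac{N_1}d+\frac1{\rho^2-(k-1)\sqrt{d/N_2}}\Big)^{-1}\right].}$$

In particular, if (2) holds and $d=o(N_2)$, then $\mathcal R\sim\sqrt{k-1}\,(d/N_2)^{1/4}$. This identifies the constant in the dimension term of [1] and [4].

Once the dimension exceeds the sample size, the hard mixtures are instead well separated.

**Theorem 4.4 (More dimensions than samples).** If $n\to\infty$, $n\le d=O(n)$ and the noise levels are bounded, then
$$\Big(\frac{N_1}{kd}+\frac1{\rho^2}\Big)^{-1}-o(1)\le\mathcal R^2\le\frac{kd}{N_1}+o(1).$$

These two bounds meet as $\rho\to\infty$. They also show that $\gamma_2=1$ cannot be increased. For two components and clean data with $d/n\to\gamma>1$, the squared risk approaches $2\gamma$ at large radius, whereas $\Psi$ approaches $\sqrt\gamma+\gamma$.

We now prove Theorem 4.3 for $k=2$. The remaining proofs are in Appendices A and B.

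### 4.3 Proof: Two-component Setting

We begin with a reduction that holds for every $k$. Let $r=k-1$. Let $\xi_1,\dots,\xi_k\in\mathbb R^r$ be the vertices of a centered regular simplex with $|\xi_j|^2=r$. A uniformly random vertex has mean $0$ and covariance $I_r$. For a random $d\times r$ matrix $A$, consider the *centered model*
$$X_i^\circ=Az_i+\sigma_ig_i,\tag{3}$$
where the labels $z_i$ are uniformly random vertices, the $g_i$ are standard Gaussian, and $A$, the $z_i$ and the $g_i$ are independent.

**Lemma 4.5.** Assume the hypotheses of Theorem 4.3 and let $\tau\in(0,1]$. Suppose that $A^\top A/a\to\tau I_r$ in probability. Suppose also that $\mathbb E|A^\top u|^2=o(a)$, uniformly over unit vectors $u$ computed from $X^\circ$ and independent randomness. Then $\mathcal R^2\ge(\tau-o(1))\Psi$.

*Proof.* The hypotheses keep $M$ bounded away from $0$. Fix $\delta\in(0,1)$, set $M'=(1-\delta)M$, and draw $\mu\sim\mathcal N(0,M'I/d)$ independently. Let $P$ be uniform on the points $\mu_j=\mu+A\xi_j$, so that $X_i=\mu+X_i^\circ$. Since $|\mu_j|^2=M'+\tau ra+o_{\mathbb P}(1)$, we have $P\in\mathcal P$ with probability tending to one.

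Given an estimator $\widehat P$, draw $y\sim\widehat P$. Then $W_1(P,\widehat P)\ge\mathbb E_y\min_j|y-\mu_j|$, so
$$\mathcal R\ge\mathbb E\big[\min_j|y-\mu_j|\;\mathbf 1\{P\in\mathcal P\}\big].\tag{4}$$

Put $\kappa=M'/(M'+b)$ and $\bar z=N_1^{-1}\sum_i\sigma_i^{-2}z_i$. Gaussian conditioning gives
$$\mu=\kappa(\bar X-A\bar z)+\eta,\qquad\eta\sim\mathcal N(0,\kappa bI/d),$$
with $\eta$ independent of $(X,A,z,y)$. Hence $y-\mu_j=p_j-\eta$, where
$$p_j=(y-\kappa\bar X)-A\xi_j+\kappa A\bar z.$$
The last term is $o_{\mathbb P}(\sqrt a)$, because $\mathbb E|\bar z|^2\le r/N_1\to0$.

Let $u$ be a unit vector whose span contains $y-\kappa\bar X$. It is a function of $X^\circ$ and independent randomness. The squared distance from $A\xi_j$ to this span is therefore at least
$$|A\xi_j|^2-r|A^\top u|^2=\tau ra-o_{\mathbb P}(a).$$
So $|p_j|^2\ge\tau ra-o_{\mathbb P}(a)$.

The component of $\eta$ along $p_j$ is $o_{\mathbb P}(\sqrt a)$, and its orthogonal component has squared norm $\kappa b+o_{\mathbb P}(a)$. Thus
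$$\min_j|y-\mu_j|^2\ge\tau ra+\kappa b-o_{\mathbb P}(a)\ge\big(\tau(1-\delta)-o_{\mathbb P}(1)\big)\Psi.$$
Apply (4) and let $\delta\to0$. ∎

*Proof of Theorem 4.3 for $k=2$.* Fix $\tau<1$ and take $A=\sqrt{\tau a}\,v$, with $v$ uniform on the unit sphere. Let $L_v$ be the likelihood ratio of (3), given $v$, against pure noise. Write $\mathbb E_0$ for expectation under pure noise. For an independent copy $v'$ and $s=\langle v,v'\rangle$,
$$\mathbb E_0L_vL_{v'}=\prod_i\cosh(\tau as/\sigma_i^2)\le e^{\tau^2ds^2/2}.$$
For any unit vector $u$ computed from the data,
$$\mathbb E\langle u,v\rangle^2=\mathbb E_0\,u^\top\mathbb E_v[L_vvv^\top]u\le\big(\mathbb E_0\|\mathbb E_vL_vvv^\top\|_F^2\big)^{1/2}\le\big(\mathbb E\,s^2e^{\tau^2ds^2/2}\big)^{1/2}.$$
The density of $s$ is at most $C\sqrt d\,e^{-(d-3)s^2/2}$, so the right side is $O(d^{-1/2})$. Apply Lemma 4.5 and let $\tau\to1$. The boxed formula follows from Theorem 4.2 with $\varepsilon\to0$. ∎

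## 5 The price of a noisy sample

Take $pn$ clean samples and $(1-p)n$ samples at level $\sigma$, where $p\in[0,1)$ and $\sigma>1$ are fixed. Then $N_j=n\nu_j$ with $\nu_j=p+(1-p)\sigma^{-2j}$. Let $n_{\rm eq}$ be the smallest number of clean samples whose minimax risk is at most that of this dataset. In the notation of [1], the price $c_\sigma$ is given by
$$n_{\rm eq}=pn+c_\sigma(1-p)n.$$

**Corollary 5.1.** Let $n\to\infty$.

1. If $n^{(2k-3)/(2k-1)}\ll d\ll n$, then $c_\sigma\to\sigma^{-4}$.
2. If $d/n\to\gamma\in(0,\gamma_k\nu_2)$, then $c_\sigma$ converges to a limit strictly between $\sigma^{-4}$ and $\sigma^{-2}$. As $p\uparrow1$, this limit tends to
$$(1-\omega)\sigma^{-4}+\omega\sigma^{-2},\qquad\text{where}\quad\frac\omega{1-\omega}=\frac{2\sqrt\gamma}{k-1}\cdot\frac M{M+2\gamma},\quad M=\rho^2-(k-1)\sqrt\gamma.$$
3. If $n\le d$ and $d/n\to\gamma<\infty$, then $\liminf c_\sigma$ and $\limsup c_\sigma$ both tend to $\sigma^{-2}$ as $\rho\to\infty$.

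*Proof.* The risk of a clean dataset is nonincreasing in its size. To show $n_{\rm eq}/n\to x$, it therefore suffices to compare with clean datasets of sizes $(x\pm\delta)n$. In the first case, Theorem 4.3 gives $x=\nu_2$. In the third, Theorem 4.4 gives the comparison at $x=\nu_1$ for every small $\delta$, once $\rho$ is large.

In the second case, $\Psi$ is strictly increasing in both arguments:
$$\partial_a\Psi=(k-1)\frac{M(M+2b)}{(M+b)^2},\qquad\partial_b\Psi=\frac{M^2}{(M+b)^2}.$$
So $x$ is the unique solution in $(\nu_2,\nu_1)$ of
$$\Psi\big(\sqrt{\gamma/x},\gamma/x\big)=\Psi\big(\sqrt{\gamma/\nu_2},\gamma/\nu_1\big).$$
Linearizing at $p=1$ gives $x=(1-\omega)\nu_2+\omega\nu_1+o(1-p)$, with $\omega/(1-\omega)=2b\,\partial_b\Psi/(a\,\partial_a\Psi)$. ∎

For example, take $k=2$, $d=n/4$, $\sigma=3$, a large radius and a mostly clean dataset. One clean sample is then worth about $16$ noisy ones. Pricing by $N_2$ would give $81$, and pricing by $N_{2k-1}$ would give $729$. The marginal price also falls as $n$ grows relative to $d$, so in this regime it depends on the size of the dataset.

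## 6 Limitations and Future Work

The results are asymptotic, with $k$ fixed. They do not cover the low-dimensional regime, where the second term of (1) matters. Theorem 4.4 is sharp only in the limit of large radius.

For $k\ge3$ and $\gamma_k\le d/N_2<1$, we have only the upper bound. We have not optimized $\gamma_k$. The predictions of [9] suggest that the simplex should remain hidden up to $d/N_2$ of order $k^{-2}$.

Finally, these are prices for a worst-case mixture model, and we make no claim that they predict FID.

## References

[1] G. Daras, Y. Cherapanamjeri, C. Daskalakis. How much is a noisy image worth? Data scaling laws for Ambient Diffusion. arXiv:2411.02780.

[2] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.

[3] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.

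[4] N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.

[5] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

[6] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[7] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.

[8] D. Hong, F. Yang, J. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.

[9] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*, 2016.

[10] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

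[11] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. Preprint, 2017.

[12] J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[13] A. El Alaoui, M. Jordan. Detection limits in the high-dimensional spiked rectangular model. *COLT*, 2018.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[15] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

## A Upper Bounds: Proof of Theorem 4.2

### A.1 Reduction to low dimensions

We treat the weights for Theorems 4.2 and 4.4 together. Let
$$c_i=\frac{\beta_i}{1+\beta_i},\qquad H=\frac1d\sum_ic_i\big(\sigma_i^{-2}X_iX_i^\top-I\big),$$
where the $\beta_i$ and a scale $\alpha$ are chosen in one of two ways.

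- **Case I** ($d\le N_2$): $\beta_i=a/\sigma_i^2\le1$ and $\alpha=a$. This is the matrix of Section 3.
- **Case II** ($n\le d=O(n)$): $\beta_i=\beta=\sqrt{d/n}\ge1$ and $\alpha=b/\beta$.

In both cases the $\beta_i$ are bounded and $\pi_d=d^{-1}\sum_i\beta_i^2\delta_{\beta_i}$ is a probability measure. In particular, $\sum_ic_i^2\le d$. Moreover, for every function $f$,
$$\frac1d\sum_if(\beta_i)\frac{\alpha\beta_i}{\sigma_i^2}=\int f\,d\pi_d.\tag{5}$$

**Lemma A.1.** Let $d>k$ and $S=\int xx^\top dP$. Let $\Pi$ project onto the orthogonal complement of the top $\ell\ge k$ eigenvectors of $H$. The following hold uniformly over $P\in\mathcal P$.

1. $\mathbb E\operatorname{tr}(\Pi S)\le K\alpha$.
2. If $d\to\infty$ and $\liminf\ell/d>0$, then $\|\Pi S\Pi\|\le(1+o_{\mathbb P}(1))a$ in Case I, and $\|\Pi S\Pi\|\le(1+o_{\mathbb P}(1))b$ in Case II.

*Proof.* **Block decomposition.** Write $S=\alpha U\Theta U^\top$. Here $U$ has orthonormal columns $u_1,\dots,u_k$ whose span contains the atoms, and $\Theta=\operatorname{diag}(\theta_j)\succeq0$. In the basis $(U,U^\perp)$, write $X_i/\sigma_i=(h_i,g_i)$.

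The $g_i$ are standard Gaussian in $\mathbb R^{d-k}$ and independent of the $h_i$. The $h_i$ have uniformly bounded moments of each order, and $\mathbb Eh_ih_i^\top=I+\alpha\Theta/\sigma_i^2$. We have
$$H=\begin{pmatrix}H_0&B^\top\\B&Z\end{pmatrix},\qquad B=\frac1d\sum_ic_ig_ih_i^\top,\qquad Z=\frac1d\sum_ic_i(g_ig_i^\top-I).$$

By (5), $\mathbb EH_0=\bar c\,\Theta$, where $\bar c=\int(1+\beta)^{-1}d\pi_d\ge1/K$. Independence gives $\mathbb E\|H_0-\bar c\,\Theta\|_F^2\le K/d$ and $\mathbb E\|B\|_F^2\le K$. Bernstein's inequality on a $1/4$-net of the sphere gives
$$\mathbb P\{\|Z\|>C(1+t/d)\}\le2e^{-t}.$$
The same bound holds for $D=d^{-1}\sum_ic_i^2g_ig_i^\top$.

Thus $\Delta=H-\bar c\,U\Theta U^\top$ satisfies $\mathbb E\|\Delta\|\le K$. By Weyl's inequality, all eigenvalues of $H$ after the top $k$ lie in $[-\|\Delta\|,\|\Delta\|]$. So $\|\Pi H\|\le\|\Delta\|$, which gives
$$\theta_j|\Pi u_j|\le2\|\Delta\|/\bar c.\tag{6}$$
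This proves the first claim.

For the second claim, take any sequence of distributions $P$. It suffices to argue along subsequences. We may therefore assume that $\pi_d$ converges weakly to some $\pi$, that each $\theta_j$ converges in $[0,\infty]$, and that the expected eigenvalue distribution of $Z$ converges to a compactly supported law $F$. Put
$$w=w(z)=\int\frac{dF(x)}{z-x},\qquad y=y(\beta,w)=\frac1{1+\beta(1-w)}.$$
We will use the identities
$$(1+\beta)y=1+\beta wy,\qquad1-wy=(1-w)(1+\beta)y.\tag{7}$$

**The noise spectrum.** Fix $z$ with $\operatorname{Im}z\ge2$, so that $|w|\le1/2$. Let $G=(Z-z)^{-1}$ and $w_d=-d^{-1}\operatorname{tr}G$. Let $G_i$ be the resolvent after the term $c_ig_ig_i^\top/d$ is deleted from $Z$. Since $|\operatorname{tr}(G-G_i)|\le c_i|g_i|^2/d$, the Efron–Stein inequality gives $\operatorname{Var}w_d=O(1/d)$. Hence $w_d\to w$ in probability.

The matrix $G_i$ is independent of $g_i$. So $p_i=-g_i^\top G_ig_i/d$ tends to $w$ in every $L^q$, uniformly in $i$, and $\mathbb E(w_d-p_i)=O(c_i/d)$. The Sherman–Morrison formula gives
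$$-\frac{g_i^\top Gg_i}d=\frac{p_i}{1-c_ip_i},\qquad\Big|\frac1{1-c_ip_i}\Big|\le1+\frac{|g_i|^2}d.\tag{8}$$
Computing $d^{-1}\operatorname{tr}(ZG)$ in two ways,
$$1-\frac kd-zw_d=\frac1d\sum_ic_i(w_d-p_i)-\frac1d\sum_i\frac{c_i^2p_i^2}{1-c_ip_i}.$$
The first term on the right has expectation $O(1/d)$. Taking expectations and limits yields
$$z=\zeta(w),\qquad\zeta(w):=\frac1w+w\int\frac y{1+\beta}\,d\pi.\tag{9}$$
By analyticity, (9) holds for all large $|z|$.

On $(0,1)$ we have $\zeta'(w)=-w^{-2}+\int y^2d\pi<0$. So $\zeta$ has a real-analytic inverse from $(\zeta(1),\infty)$ onto $(0,1)$, which agrees with $w(z)$ for large $z$. If the right endpoint of the support of $F$ exceeded $\zeta(1)$, this inverse would continue $w$ analytically across the endpoint with real values. That contradicts Stieltjes inversion. Therefore $F$ is supported on $(-\infty,\zeta(1)]$, and $w=\zeta^{-1}$ to the right of $\zeta(1)$.

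**The signal directions.** Replacing each $g_i$ by $\pm g_i$, with independent signs, leaves $Z$ unchanged. In studying $B^\top GB$ we may thus assume that the $h_i$ are centered. Given the $g_i$, each entry of $B^\top GB$ is a quadratic form in the $h_i$, with variance at most
$$\frac K{d^4}\sum_{i,l}c_i^2c_l^2|g_i^\top Gg_l|^2\le\frac{K\|D\|^2}d.$$
Evaluating its conditional mean by (5) and (8), and using $\alpha\theta_j\le\rho^2$, we obtain
$$B^\top GB=-w\int\frac y{1+\beta}(I+\beta\Theta)\,d\pi_d+o_{\mathbb P}(1).$$

The Schur complement formula reads $U^\top(H-z)^{-1}U=(H_0-z-B^\top GB)^{-1}$. This matrix has norm at most $1/2$, and its inverse is diagonal up to $o_{\mathbb P}(1)$. So its off-diagonal entries tend to zero. If $\theta_j\to\theta<\infty$, then by (7) and (9) its $j$th diagonal entry tends to
$$\Big(\theta\int y\,d\pi-\frac1w\Big)^{-1}.\tag{10}$$
Hence the spectral measure of $H$ at $u_j$ converges weakly, in probability, to the law $F_j$ with Stieltjes transform (10). By polarization, $u_j^\top\chi(H)u_l\to0$ for every bounded continuous $\chi$ and all distinct $j,l$ with finite limits $\theta$.

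**The unrecovered mass.** The function $w\int y\,d\pi$ increases from $0$ to $1$ on $[0,1]$. For $\theta>1$, it equals $1/\theta$ at a unique $w\in(0,1)$. Then (10) has a pole at $\zeta(w)>\zeta(1)$, which is an atom of $F_j$.

At this $w$, put $J_s=\int y^sd\pi$ and $L_s=\int\beta y^sd\pi$. The derivative of $w\int y\,d\pi$ is $J_1+wL_2$. So the mass of the atom is
$$m=\frac{-w\zeta'(w)}{\theta(J_1+wL_2)}=\frac{(1-w^2J_2)J_1}{J_1+wL_2},$$
and
$$\theta(1-m)=\frac{L_2+wJ_1J_2}{J_1(J_1+wL_2)}.\tag{11}$$
By (7), the denominator of (11) minus its numerator equals
$$J_1(J_1-wJ_2)-L_2(1-wJ_1)=(1-w)(J_1J_2-L_1L_2).$$
In Case I we have $L_s\le J_s$, so (11) is at most $1$. In Case II, (11) equals $(\beta+wy)/(1+\beta wy)\le\beta$. For $\theta\le1$, the same bounds hold with $m=0$.

**Conclusion.** Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\zeta(1)+\delta]$, for some $\delta>0$, and vanishes at the finitely many atoms just found. By interlacing, $H$ has $o_{\mathbb P}(d)$ eigenvalues above $\zeta(1)+\delta$. So $\Pi\preceq\chi(H)$ with probability tending to one.

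Consider the columns of $\Pi U\Theta^{1/2}$. Those with $\theta_j\to\infty$ tend to zero, by (6). The Gram matrix of the others is at most $\operatorname{diag}(\theta_j\int\chi\,dF_j)+o_{\mathbb P}(1)$. Therefore $\|\Pi U\Theta^{1/2}\|^2$ is at most $1+o_{\mathbb P}(1)$ in Case I, and at most $\beta+o_{\mathbb P}(1)$ in Case II. Multiplying by $\alpha$ finishes the proof. ∎

### A.2 Estimation in low dimensions

The next bound is essentially that of [1]. We need it in expectation.

**Lemma A.2.** In dimension $k$, there is an estimator with risk at most $KN_{2k-1}^{-1/(4k-2)}$.

*Proof.* Let $\mathrm{He}_j$ be the Hermite polynomials, and let $e$ be a multi-index of degree at most $2k-1$. The statistic $\prod_l\sigma_i^{e_l}\mathrm{He}_{e_l}(X_{il}/\sigma_i)$ has mean $\int x^edP$ and variance at most $K\sigma_i^{4k-2}$. Averaging with weights $\sigma_i^{-(4k-2)}/N_{2k-1}$ gives variance at most $K/N_{2k-1}$.

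Choose $\widehat P\in\mathcal P$ to minimize the largest discrepancy from these estimates, up to $N_{2k-1}^{-1/2}$. A grid of size polynomial in $n$ suffices. The largest difference between the moments of $P$ and $\widehat P$ then has expectation at most $KN_{2k-1}^{-1/2}$. Apply (F1) to each one-dimensional projection, followed by (F2) and Jensen's inequality. ∎

### A.3 Proof of Theorem 4.2

For small $\varepsilon$, the first part of the data satisfies Case I. For now, let $N_1,a,b,M,\Psi$ refer to that part.

Let $P$ have mean $\mu$ and covariance $\Sigma$, and put $T=\operatorname{tr}\Sigma$. Then $|\mu|^2\le\rho^2-T$. Since $\Sigma\preceq S$ has rank at most $k-1$, Lemma A.1 gives
$$\operatorname{tr}(\Pi\Sigma)\le\min\{T,(k-1)a\}+a\,\Xi,$$
where $\Xi\ge0$ tends to zero in probability and has bounded mean. In particular, $\mathbb E\sqrt\Xi\to0$.

Put $\kappa=M/(M+b)$. Since $\bar X\in V$, we have $\operatorname{dist}(x,V)\le|\Pi(x-\kappa\bar X)|$. Thus
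$$\int\operatorname{dist}(x,V)^2dP\le\operatorname{tr}(\Pi\Sigma)+|\mu-\kappa\bar X|^2.$$
Moreover,
$$\mathbb E|\mu-\kappa\bar X|^2\le(1-\kappa)^2(\rho^2-T)+\kappa^2b+\rho^2/N_1,$$
and $\rho^2/N_1=o(a)$. The function
$$T\mapsto\min\{T,(k-1)a\}+(1-\kappa)^2(\rho^2-T)+\kappa^2b$$
attains its maximum over $[0,\rho^2]$ at $T=\rho^2-M$, where it equals $\Psi$. Let $P_V$ be the projection of $P$ onto $V$. Jensen's inequality gives
$$\mathbb E\,W_1(P,P_V)\le\sqrt\Psi+o(\sqrt a).\tag{12}$$

Now return to the quantities of the full dataset, for which $\Psi\ge a$. The right side of (12) is at most $(1+K\varepsilon+o(1))\sqrt\Psi$.

Given $V$, the projected second part consists of samples from the same model, with distribution $P_V$ and dimension at most $\varepsilon^2d+2$. The first claim of Lemma A.1 gives
$$\mathbb E\,W_1(P_V,P_{V'})\le K\varepsilon^{1/4}(d/N_2)^{1/4}.$$
Given $V'$, Lemma A.2 bounds the error of Step 4 by $K(\varepsilon N_{2k-1})^{-1/(4k-2)}$, which is $o(\sqrt a)$ by (2). The triangle inequality completes the proof. ∎

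*Upper bound in Theorem 4.4.* Use the weights of Case II in Step 2, and take $\kappa=1$. Now $\operatorname{tr}(\Pi\Sigma)\le(k-1)b+o_{\mathbb P}(1)$, so the right side of (12) becomes $\sqrt{kb}+o(1)$. All the $N_j$ have order $d$. The split and Steps 3 and 4 therefore add at most $K\varepsilon^{1/4}+o(1)$. Let $\varepsilon\to0$. ∎

## B Lower Bounds: Proof of Theorem 4.3

For $k\ge3$, the simplex has a nonzero third moment. This adds a cubic term to the exponent in the second-moment calculation of Section 4.3, which then falls short of the threshold in proportional dimension. We work with the posterior distribution instead.

### B.1 The simplex is hidden at the threshold

**Lemma B.1.** In the centered model (3), let $A$ have independent $\mathcal N(0,a/d)$ entries. If $a\le cr^{-3}$, then
$$\mathbb E\big\|\mathbb E[AA^\top\mid X^\circ]\big\|_F^2\le Ka^2d^{-1/4}.$$

*Proof.* Reveal in addition $Y=\sqrt t\,A+G'$, where $G'$ is an independent standard Gaussian matrix and $t$ is chosen below. By Jensen's inequality, this can only increase the left side.

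Let $(A_0,z^0)$ be the true parameters. Let $(A_l,z^l)$, $l\ge1$, be conditionally independent posterior draws. We call all of these *replicas*. They are exchangeable, and each has the prior as its marginal law. Let $\widehat A$ be the posterior mean of $A$ and $\mathcal C$ the posterior covariance of its entries. Put
$$Q_{lm}=A_l^\top A_m,\qquad v=\mathbb E\operatorname{tr}Q_{01},\qquad q=\mathbb E\|Q_{01}\|_F^2=\mathbb E\big\|\mathbb E[AA^\top\mid X^\circ,Y]\big\|_F^2.$$
We must bound $q$. Making any observation noisier can only decrease $q$.

**A differentiation rule.** Suppose one observation has the form $\sqrt s\,h+g$, where $h$ is a function of the parameters with posterior mean $\widehat h$. For a polynomial $\Phi$ in the replicas $0,\dots,p-1$,
$$\frac d{ds}\mathbb E\Phi=\sum_{0\le l<m<p}\mathbb E\big[\Phi\,\langle h_l-\widehat h,h_m-\widehat h\rangle\big].\tag{13}$$
This standard identity follows from Itô's formula for a product of $p$ posterior densities. Each density solves the filtering equation $d\varphi_s=\varphi_s\langle h-\widehat h,d\mathsf B_s\rangle$, for the same Brownian motion $\mathsf B$. Our posteriors are finite Gaussian mixtures, and all quantities involved have moments of every order.

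Each $\widehat h$ in (13) can be replaced by a fresh replica. The derivative is therefore a sum of at most $2p^2$ terms $\pm\mathbb E[\Phi\langle h_l,h_m\rangle]$ with $l\ne m$. In this form the rule can be iterated.

**Choice of $t$.** By (13), $dv/dt=\mathbb E\|\mathcal C\|_F^2$. Since $0\le v\le ra$, we can fix $t\le\sqrt d/a$ such that
$$\mathbb E\|\mathcal C\|_F^2\le ra^2d^{-1/2}.\tag{14}$$

**Integration by parts.** We have $v=\mathbb E\langle A,\widehat A\rangle$. The derivatives of the posterior mean with respect to the data are posterior covariances:
$$\frac{\partial\widehat A_{je}}{\partial Y_{je}}=\sqrt t\operatorname{Var}(A_{je}),\qquad\frac{\partial\widehat A_{je}}{\partial X^\circ_{ij}}=\sigma_i^{-2}\operatorname{Cov}\big(A_{je},(Az_i)_j\big).$$
Gaussian integration by parts in the entries of the true matrix $A$ now gives
$$v=\frac ad\Big[t(ra-v)+\sum_i\sigma_i^{-2}\,\mathbb E\langle z_i^0,\Gamma z_i^1\rangle\Big],\qquad\Gamma=Q_{11}-Q_{21}.\tag{15}$$

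**Removing one sample.** Fix $i$, and let the precision of sample $i$ vary over $s\in[0,\sigma_i^{-2}]$. Define
$$f(s)=\mathbb E_s\langle z_i^0,\Gamma z_i^1\rangle,\qquad\tilde f(s)=\mathbb E_s\langle\Gamma,Q_{01}\rangle.$$
We apply (13) with $h=Az_i$, so that $\langle h_l,h_m\rangle=\langle z_i^l,Q_{lm}z_i^m\rangle$.

At $s=0$, the labels $z_i^l$ are independent of each other and of the matrices, with mean $0$ and covariance $I_r$. Hence $f(0)=0$ and $\widehat h=0$. Only the pair $(0,1)$ contributes to $f'(0)$, and it gives $f'(0)=\tilde f(0)$.

Both $f''$ and $\tilde f'$ are sums of an absolute number of terms, each at most
$$r^3\,\mathbb E_s\big[\|\Gamma\|\,\|Q_{lm}\|_F\|Q_{l'm'}\|_F\big],\qquad l\ne m,\quad l'\ne m',$$
in absolute value. Outside an event of probability $Ke^{-d/K}$, every replica involved satisfies $\|A_l\|^2\le2a$, and then $\|\Gamma\|\le4a$. Cauchy–Schwarz and the monotonicity of $q$ give
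$$|f''(s)|+|\tilde f'(s)|\le Cr^3aq+Ka^3/d.$$
Taylor's theorem therefore yields, in the full model,
$$\mathbb E\langle z_i^0,\Gamma z_i^1\rangle\le\sigma_i^{-2}\,\mathbb E\langle\Gamma,Q_{01}\rangle+\sigma_i^{-4}\big(Cr^3aq+Ka^3/d\big).$$
Insert this in (15) and multiply by $a$. Using $a^2N_2=d$, $N_3\le N_2$ and $t\le\sqrt d/a$, we obtain
$$av\le\mathbb E\langle\Gamma,Q_{01}\rangle+Cr^3aq+Ka^2d^{-1/2}.\tag{16}$$

**Cancellation at the threshold.** Since $\mathbb E\|Q_{11}-aI\|_F^2\le Ka^2/d$,
$$\mathbb E\langle Q_{11},Q_{01}\rangle\le av+Ka^2d^{-1/2}.$$
Conditional independence of the replicas gives
$$\mathbb E\langle Q_{21},Q_{01}\rangle=\mathbb E\|\widehat A^\top A_1\|_F^2=q-\mathbb E\|(A_2-\widehat A)^\top A_1\|_F^2.$$
The last expectation is at most $r\,\mathbb E[\|\mathcal C\|\,\|A_1\|_F^2]$, which is at most $Ka^2d^{-1/4}$ by (14). Therefore
$$\mathbb E\langle\Gamma,Q_{01}\rangle\le av-q+Ka^2d^{-1/4}.$$
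Substituting in (16), the terms $av$ cancel and leave
$$(1-Cr^3a)\,q\le Ka^2d^{-1/4}.$$
The lemma follows whenever $Cr^3a\le1/2$. ∎

### B.2 Completing the proofs

*Proof of Theorem 4.3 for $k\ge3$.* Choose the constant in $\gamma_k$ so that $a^2\le\gamma_k$ implies both the hypothesis of Lemma B.1 and $ra\le1/2$. The Gaussian matrix of that lemma satisfies $A^\top A/a\to I_r$ in probability. For any unit vector $u$ computed from $X^\circ$ and independent randomness,
$$\mathbb E|A^\top u|^2=\mathbb E\,u^\top\mathbb E[AA^\top\mid X^\circ]u\le Kad^{-1/8}.$$
Lemma 4.5 with $\tau=1$ gives the lower bound. Theorem 4.2 with $\varepsilon\to0$ then gives the boxed formula. ∎

*Lower bound in Theorem 4.4.* Fix $\rho'\in(0,\rho)$. Draw $k$ atoms $\mu_j$ independently from $\mathcal N(0,\rho'^2I/d)$, give them equal weights, and reveal the label of every sample. The resulting $P$ lies in $\mathcal P$ with probability tending to one.

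The samples of each class have total precision $(1+o_{\mathbb P}(1))N_1/k$. So the posterior of each atom is an isotropic Gaussian whose covariance has trace $e+o_{\mathbb P}(1)$, where
$$e=\Big(\frac{N_1}{kd}+\frac1{\rho'^2}\Big)^{-1}.$$
For any point $y$ computed from the data and labels, project $y-\mu_j$ orthogonally to the vector from $y$ to the posterior mean of $\mu_j$. The projection is a centered Gaussian in at least $d-1$ dimensions, so $|y-\mu_j|^2\ge e-o_{\mathbb P}(1)$ for every $j$. Apply (4) and let $\rho'\uparrow\rho$. ∎
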